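# A Short Convergence Proof for Two-Stage APCG under Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Tang, Bach, Golbabaee and Davies (2017): with high probability, Two-Stage APCG reaches statistical accuracy at an accelerated linear rate governed by restricted strong convexity. The second stage is analysed through a single one-step inequality, valid for every convex objective and every comparison point. In every dimension $d\ge2$ we recover the original epoch length, oracle count, accuracy range and failure probability. The non-blowout assumption of the original theorem is not needed.

## 1. Introduction

We study the regularized problem

$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+\lambda g(x)\},\qquad F^\star:=F(x^\star),\tag{1}$$

where $f$ is smooth and convex, and $g$ is a separable norm such as $\|\cdot\|_1$.

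### 1.1 Accelerated coordinate descent and restart

APPROX (Fercoq and Richtárik, 2015) solves (1) at the rate $\mathcal O(1/k^2)$. APCG (Lin et al., 2014) also attains an accelerated linear rate when $f$ is strongly convex. Both analyses express the iterate as a convex combination of all past proximal points, and replace $g$ by the corresponding average.

Under quadratic growth alone, linear rates follow from restarting (Fercoq and Qu, 2017, 2018). Deterministic accelerated methods stay in their initial sublevel set, and the second of these papers enforces this for APPROX by a test at each restart. For full-gradient methods, constant momentum also suffices (Aujol et al., 2024).

### 1.2 Restricted strong convexity and the two-stage method

Restricted strong convexity (RSC) ties the speed of first-order methods to the sparsity of the solution (Negahban et al., 2012; Agarwal et al., 2012). Tang et al. (2017, Theorem 3.6) brought this theory to APCG, and Tang et al. (2018) adapted it to Katyusha.

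The original proof is the only one we know. It inserts RSC into the strongly convex analysis of Lin et al. (2014). It then assumes that the error within an epoch never exceeds $\omega$ times its starting value (*non-blowout*), and concludes by an induction on three auxiliary sequences. The insertion needs care: the APCG analysis linearizes $f$ at the extrapolated point, whereas RSC linearizes it at $x^\star$. The two remainders agree for quadratics, but not in general.

### 1.3 This work

Our proof makes three simplifications.

- A single auxiliary point replaces the average over the whole history, so there are no coefficient recursions (Lemma 2.2).
- Moving the comparison point in that same lemma shows that an epoch never increases the expected error (Corollary 2.3).
- A telescoping sum of truncated means replaces the induction and the non-blowout assumption (Lemma 2.5).

RSC is used only in its stated direction. The only convergence result we import is the standard $\mathcal O(1/k^2)$ bound for the first stage, which the original proof also imports.

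Several ingredients are borrowed. Lemma 2.1 is the cone argument of Agarwal et al. (2012), with the parameter $c$ of Tang et al. (2017). Lemma 2.2 compresses the surrogate of Fercoq and Richtárik (2015), and uses the classical three-point and co-coercivity arguments (Tseng, 2008; Nesterov, 2004). Absorbing a leftover squared distance into the Lyapunov function is familiar from the deterministic setting (Aujol et al., 2024; Li and Wang, 2026). Our truncation is a variant of the usual localization by stopping times (see Davis et al., 2019).

## 2. Two-Stage APCG and its convergence analysis

Let $d\ge2$. Let $f$ be convex and differentiable, with $\nabla_i f$ being $L_i$-Lipschitz along coordinate $i$, where $L_i>0$. Write

$$L=\max_iL_i,\qquad \|v\|_V^2=\sum_iL_iv_i^2,\qquad \|v\|_{V^{-1}}^2=\sum_iv_i^2/L_i .$$

Let $g$ be a coordinate-wise separable norm, with dual norm $g^*$. It is *decomposable* for a subspace $\mathcal M$, meaning that $g(v)=g(v_{\mathcal M})+g(v_{\mathcal M^\perp})$, where subscripts denote orthogonal projections. Let $\Phi\ge0$ be the least constant with $g(v)\le\Phi\|v\|_2$ on $\mathcal M$. The RSC hypothesis is

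$$f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle\ge\frac\gamma2\|x-x^\star\|_2^2-\tau g^2(x-x^\star)\qquad\forall x\in\mathbb R^d,\tag{2}$$

with $\gamma,\tau>0$. Fix $c>0$ and a reference point $x^\dagger$ with $\lambda\ge(1+\frac1c)g^*(\nabla f(x^\dagger))$, and put

$$\varepsilon=2\Phi\|x^\dagger-x^\star\|_2+4g(x^\dagger_{\mathcal M^\perp}),\qquad \mu_c=\frac\gamma2-8\tau(1+c)^2\Phi^2,\qquad B=\frac{2\tau(1+c)^2}{\lambda^2}.$$

APCG is run with the parameter $\mu=\mu_c/L$, which the method requires to lie in $(0,1]$. We abbreviate

$$s=\sqrt\mu,\qquad a=\frac sd\le\frac12,\qquad \alpha=1-a,\qquad p=\frac a{1+a},\qquad \kappa=1-2p.$$

For a non-optimal starting point $x_0^0$ and $\phi>0$, the iteration counts are

$$K=\left\lceil\frac{\log16}{\log(1/\alpha)}\right\rceil,\qquad K_0=\left\lceil2\phi d\sqrt{1+\frac{\|x_0^0-x^\star\|_V^2}{2[F(x_0^0)-F^\star]}}\right\rceil .$$

---

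**Algorithm 1** Two-Stage APCG (Tang et al., 2017)

**First stage.** Obtain $x_0^1$ from $x_0^0$ by $K_0$ steps of APCG$_0$ (Lin et al., 2014, Algorithm 3, with initial parameter $1/d$).

**Second stage.** In epoch $t=1,2,\dots$, set $x=z=x_0^t$, apply the following step $K$ times, and call the final $x$ the point $x_0^{t+1}$.

1. Set $y=(1-p)x+pz$ and $w=(1-p)z+px$.
2. Draw $i$ uniformly from $\{1,\dots,d\}$. Obtain $z^+$ from $w$ by replacing its $i$-th coordinate with that of
$$\tilde z=\arg\min_v\Big\{\langle\nabla f(y),v\rangle+\lambda g(v)+\frac s2\|v-w\|_V^2\Big\}.$$
3. Set $x^+=y+s(z^+-w)$.

---

Since $w=\alpha z+ay$, this is the usual APCG step, and it costs one partial derivative.

For the first stage we quote Lin et al. (2014, Theorem 1, with $\mu=0$ and $\gamma_0=1$). For convex, coordinate-wise smooth $f$ and separable convex $g$, it gives the first inequality below. The second follows from the choice of $K_0$.

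$$\mathbb EF(x_0^1)-F^\star\le\Big(\frac{2d}{2d+K_0}\Big)^2\Big[F(x_0^0)-F^\star+\frac12\|x_0^0-x^\star\|_V^2\Big]\le\eta:=\frac{F(x_0^0)-F^\star}{\phi^2}.\tag{3}$$

Subtracting a constant from $f$, **we take $F^\star=0$ in all lemmas and proofs.**

### 2.1 Effective RSC

**Lemma 2.1** *For any $x$, let $X=\mu\|x-x^\star\|_V^2$ and $\Delta=B(F(x)+2\lambda\varepsilon)^2$. Then*

$$X\le F(x)+\Delta,\qquad \|\nabla f(x)-\nabla f(x^\star)\|_{V^{-1}}^2\ge\mu(X-2\Delta).$$

**Proof** Let $v=x^\dagger+\zeta$. Convexity and the condition on $\lambda$ give $f(v)-f(x^\dagger)\ge-\frac{\lambda c}{1+c}g(\zeta)$. Decomposability and the triangle inequality give $g(v)-g(x^\dagger)\ge g(\zeta)-2g(\zeta_{\mathcal M})-2g(x^\dagger_{\mathcal M^\perp})$. As $F(x^\dagger)\ge0$, we obtain

$$\frac{g(v-x^\dagger)}{1+c}\le\frac{F(v)}\lambda+2\Phi\|v-x^\dagger\|_2+2g(x^\dagger_{\mathcal M^\perp}).$$

Add the cases $v=x$ and $v=x^\star$, and use the triangle inequality on both sides:

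$$\frac{g(x-x^\star)}{1+c}\le2\Phi\|x-x^\star\|_2+\frac{F(x)}\lambda+2\varepsilon .$$

Hence $\tau g^2(x-x^\star)\le8\tau(1+c)^2\Phi^2\|x-x^\star\|_2^2+\Delta$, and the left side of (2) is at least $X-\Delta$.

That left side is at most $F(x)$, because $-\nabla f(x^\star)\in\lambda\partial g(x^\star)$. By convexity it is also at most $\langle\xi,x-x^\star\rangle$, where $\xi=\nabla f(x)-\nabla f(x^\star)$. The second claim now follows from $\langle\xi,x-x^\star\rangle\le\frac1{2\mu}\|\xi\|_{V^{-1}}^2+\frac X2$. ∎

### 2.2 One step of APCG

For the analysis, set $r=x$ at the start of each epoch and update it by

$$r^+=(1-\beta)r+\beta z,\qquad \beta=p(1+s)\in[0,1].$$

Then $x=sz+(1-s)r$ throughout the epoch. Indeed, this identity implies $y-sw=(1-\beta)x+(\beta-s)z=(1-s)r^+$, which is the same identity one step later. Define

$$G=f(x)+s\lambda g(z)+(1-s)\lambda g(r),\qquad W(u)=G+\frac\mu2\|z-u\|_V^2 .$$

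By convexity $G\ge F(x)$, with equality at the start of an epoch. A subscript $k$ refers to the state after $k$ steps of the epoch, and $\mathbb E_i$ averages over the next coordinate.

**Lemma 2.2** *For every point $u$ chosen before $i$ is drawn,*

$$\mathbb E_iW^+(u)\le\alpha G+aF(u)+\frac\mu2\|w-u\|_V^2-\frac{a\alpha}{2d}\|\nabla f(x)-\nabla f(u)\|_{V^{-1}}^2.\tag{4}$$

**Proof** Let $\ell(v)=f(y)+\langle\nabla f(y),v-y\rangle+\lambda g(v)$ and $D=F-\ell\ge0$. The vector $x^+-y=s(z^+-w)$ is supported on one coordinate, so smoothness gives

$$W^+(u)\le(1-s)\ell(r^+)+\Theta(z^+),\qquad \Theta(v):=s\ell(v)+\frac\mu2\|v-w\|_V^2+\frac\mu2\|v-u\|_V^2 .$$

Since $\Theta$ is separable, $\mathbb E_i\Theta(z^+)=(1-\frac1d)\Theta(w)+\frac1d\Theta(\tilde z)$. Since $\tilde z$ minimizes the strongly convex function $s\ell+\frac\mu2\|\cdot-w\|_V^2$, we have $\Theta(\tilde z)\le s\ell(u)+\frac\mu2\|w-u\|_V^2$. Therefore

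$$\mathbb E_iW^+(u)\le(1-s)\ell(r^+)+(s-a)\ell(w)+a\ell(u)+\frac\mu2\|w-u\|_V^2 .$$

Both $r^+$ and $w$ are convex combinations of $r$ and $z$, with weights $1-\beta$ and $p(1-s)$ on $r$. Moreover $1-\beta+(s-a)p=\alpha$. So the first two terms are at most

$$\alpha[(1-s)\ell(r)+s\ell(z)]=\alpha[G-D(x)].$$

This proves (4) with last term $-\alpha D(x)-aD(u)$.

Finally, a gradient step along coordinate $j$ lowers the nonnegative function $D$ by at least $(\nabla_jD)^2/(2L_j)$. Averaging over $j$ gives $D\ge\frac1{2d}\|\nabla D\|_{V^{-1}}^2$. Conclude by applying $\alpha\|\xi\|^2+a\|\xi'\|^2\ge a\alpha\|\xi-\xi'\|^2$ to $\nabla D(x)$ and $\nabla D(u)$. ∎

**Corollary 2.3** *(Non-blowout in expectation) Conditionally on the first $k$ steps of an epoch, for any $u$ and $0\le j\le K-k$,*

$$\mathbb EF(x_{k+j})\le\frac{1+\kappa^j}2W_k(u)+\frac{1-\kappa^j}2F(u).\tag{5}$$

*In particular, $\mathbb EF(x_0^t)\le\eta$ for all $t\ge1$.*

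**Proof** Move the comparison point by $u^+=(1-p)u+px$. Then $w-u^+=(1-p)(z-u)$ and $F(u^+)\le(1-p)F(u)+pG$. Apply (4) at $u^+$, using $\alpha+ap=1-p$ and $a(1-p)=p$:

$$\mathbb E_iW^+(u^+)\le(1-p)W(u)+pF(u),\qquad F(u^+)\le pW(u)+(1-p)F(u).$$

The coefficient matrix is nonnegative, and the first row of its $j$-th power is $\frac12(1+\kappa^j,1-\kappa^j)$. This gives (5). Taking $k=0$ and $u=x_0$ shows that an epoch does not increase the expected error, and (3) completes the proof. ∎

### 2.3 One epoch

The linear rate is already visible. Take $u=x^\star$ in (4) and drop the last term. Convexity of the squared norm and Lemma 2.1 give $\mathbb E_iW^+\le(1-\frac a2)W+\frac a2\Delta$. Up to the tolerance $\Delta$, this halves the error in each epoch.

The original theorem asks for the factor $\frac14$. The following numerical facts, proved in the appendix, serve only to match that constant.

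**Lemma 2.4** *Let $\Gamma=0.246$, $q=1-0.63a-0.22a^2$ and $b=q-\alpha+a^3\alpha$. For $0<a\le\frac12$:*

1. *$q\ge\max(\alpha,0.63)$ and $b+a^3\alpha\le0.7(1-q)$;*
2. *$\frac1q+\frac{a^2}{2b}\le(1+a)^2$;*
3. *$\frac34q^m(1+\kappa^{K-m})\le\Gamma$ for some integer $0\le m\le K$.*

Since $\Delta$ is quadratic in the error, we work with truncated means. For a random variable $Y\ge0$ and $R>0$, put $\mathcal T(Y,R)=\mathbb E\min(1,Y/R)$. This is nonincreasing in $R$, and

$$\mathbb P(Y>R)\le\mathcal T(Y,R)\le\mathbb EY/R.\tag{6}$$

Suppose that $Y$ is $\mathcal F$-measurable, $Y'\ge0$, and $\mathbb E[Y'\mid\mathcal F]\le\theta Y+h$ on $\{Y\le R\}$, with constants $\theta>0$ and $h\ge0$. Then

$$\mathcal T(Y',\theta R)\le\mathcal T(Y,R)+\frac h{\theta R}.\tag{7}$$

To see this, bound the minimum on the left by $Y'/(\theta R)$ on $\{Y\le R\}$ and by $1$ elsewhere.

**Lemma 2.5** *If $R>0$ and $\Gamma R\ge\lambda\varepsilon$, then for every $t\ge1$,*

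$$\mathcal T(F(x_0^{t+1}),\Gamma R)\le\mathcal T(F(x_0^t),R)+6.5BR.$$

**Proof** Write $W=W(x^\star)=G+Z$, where $Z=\frac\mu2\|z-x^\star\|_V^2$. Since $w=(z+ax)/(1+a)$, Cauchy–Schwarz and Lemma 2.4(2) give $\frac\mu2\|w-x^\star\|_V^2\le qZ+bX$. Also $\frac\mu{2d}\ge a^2$, because $d\ge2$. Thus (4), Lemma 2.1 and Lemma 2.4(1) yield

$$\begin{aligned}\mathbb E_iW^+&\le\alpha G+qZ+bX-a^3\alpha(X-2\Delta)\\&=\alpha G+qZ+(q-\alpha)X+2a^3\alpha\Delta\;\le\;qW+0.7(1-q)\Delta .\end{aligned}\tag{8}$$

Take the least $m$ in Lemma 2.4(3), and set $R_k=\frac32q^kR$. Then $m\ge1$, and minimality gives $R_m>q\Gamma R$. Note also that $2\lambda\varepsilon\le R/2$. We apply (7) along the epoch.

*The restart.* On $\{F(x_0)\le R\}$, Lemma 2.1 gives $W_0\le\frac32F(x_0)+\frac98BR^2$. Hence

$$\mathcal T(W_0,R_0)\le\mathcal T(F(x_0),R)+\tfrac34BR.$$

*The first $m$ steps.* On $\{W_k\le R_k\}$ we have $\Delta\le B(2R_k^2+R^2/2)$. By (8),

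$$\mathcal T(W_{k+1},R_{k+1})\le\mathcal T(W_k,R_k)+0.7B\left[\frac2q(R_k-R_{k+1})+\frac{R^2}2\Big(\frac1{R_{k+1}}-\frac1{R_k}\Big)\right].$$

*The remaining steps.* We have $\frac12(1+\kappa^{K-m})R_m\le\Gamma R$, so (5) with $u=x^\star$ gives

$$\mathcal T(F(x_K),\Gamma R)\le\mathcal T(W_m,R_m).$$

The added terms telescope to at most $\big[\frac34+\frac{0.7}q(3+\frac1{2\Gamma})\big]BR\le6.5BR$. ∎

### 2.4 The main result

**Theorem 2.6** *Under the hypotheses of this section, let $\delta>\lambda\varepsilon$ and*

$$\rho\ge24\sqrt{\frac{2\tau(1+c)^2[F(x_0^0)-F^\star]}{\lambda^2\phi^2}}.\tag{9}$$

*Suppose that the number of coordinate-gradient evaluations satisfies*

$$N:=tK+K_0\ge K\log_4\left(\frac{F(x_0^0)-F^\star}{\rho\phi^2\delta}\right)+K_0.\tag{10}$$

*Then the point $x_0^{t+1}$ reached after these $N$ evaluations satisfies $F(x_0^{t+1})-F^\star\le\delta$ with probability at least $1-\rho$.*

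**Remarks:**

- Condition (10) is condition (54) of Tang et al. (2017). Their theorem labels the output $x_0^t$. In the numbering of their algorithm, which we follow, the point reached after $tK+K_0$ evaluations is $x_0^{t+1}$.
- Their failure probability has $\omega^2(\sqrt{L/\mu_c}+1)\ge2$ in place of the factor $2$ under the root in (9), so it is an admissible $\rho$. This remains true if the factor $\sqrt{L/\mu_c}+1$ is placed outside the root.
- Two of our standing hypotheses are implicit there. Their proof uses the triangle inequality and the dual norm of $g$, and APCG requires $0<\mu_c\le L$. We do not treat the degenerate case $d=1$, in which there is no coordinate to sample.

**Proof** Conditions (9) and (10) say that $B\eta\le\rho^2/576$ and $4^t\delta\ge\eta/\rho$. If $\delta\ge\eta/\rho$, then Corollary 2.3 and Markov's inequality suffice.

Otherwise $t\ge1$. Put $v_0=1/(4\Gamma)>1$, and let $n$ be the least integer with $R:=\delta\Gamma^{-n}\ge v_0\eta/\rho$. Since $\delta\Gamma^{-t}=v_0^t4^t\delta$, we have $1\le n\le t$. By minimality, $R=v\eta/\rho$ with $v_0\le v\le v_0/\Gamma<5$.

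Apply Lemma 2.5 to the last $n$ epochs, at the levels $R,\Gamma R,\dots,\Gamma^nR=\delta$. With (6) and Corollary 2.3, this gives

$$\mathbb P\big(F(x_0^{t+1})>\delta\big)\le\frac\eta R+\frac{6.5BR}{1-\Gamma}\le\frac\eta R+9BR\le\rho\Big(\frac1v+\frac v{64}\Big).$$

The last factor is convex in $v$. It is less than $0.984+0.016=1$ at $v_0$, and less than $1$ at $5$. ∎

## 3. Appendix

### 3.1 The proof for Lemma 2.4 (numerical constants)

**Proof** (1) The lower bounds on $q$ are immediate. Since $2a\alpha\le\frac12$,

$$b+a^3\alpha=a(0.37-0.22a+2a^2\alpha)\le a(0.37+0.28a)\le0.7a(0.63+0.22a).$$

(2) The claim is equivalent to $P\ge0$, where

$$\begin{aligned}P&=\frac{2b}a\cdot\frac{q(1+a)^2-1}a-q\\&=(0.74-0.44a+2a^2-2a^3)(1.37-0.48a-1.07a^2-0.22a^3)-q\\&=0.0138-0.328a+2.3794a^2-3.392a^3-1.0832a^4+1.7a^5+0.44a^6 .\end{aligned}$$

For $a\ge0$ we have $1.0832a^2-1.7a^3\le0.066$, so $P\ge0.0138-0.328a+2.31a^2-3.4a^3$. This cubic is positive at $0$ and at $\frac12$. At its only local minimum, $a=0.0881\ldots$, it exceeds $0.0005$.

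(3) Let $\nu=0.63+0.06a$, so that $q=1-\nu a-0.16a^2$. The binomial series of $[1-\nu a-(1-a)^\nu]/a^2$ has positive coefficients, each decreasing in $\nu\in[\frac12,1)$. Its value is therefore at most the value at $(a,\nu)=(\frac12,0.63)$, which is $4(0.685-2^{-0.63})<0.16$. Hence $q\le\alpha^\nu$. Bernoulli's inequality $\alpha^a\le1-a^2$ also gives $\kappa=\alpha^2/(1-a^2)\le\alpha^{2-a}$.

Write $m=K-j$ and $\sigma=j\log(1/\alpha)$. As $\alpha^K\le\frac1{16}$,

$$\tfrac34q^m(1+\kappa^j)\le\Psi(\sigma,a):=\tfrac34e^{-\nu(\log16-\sigma)}\big(1+e^{-(2-a)\sigma}\big).$$

If $a\ge\frac38$, take $j=0$, so that $\Psi\le\Psi(0,\frac38)$. If $a<\frac38$, then $\log(1/\alpha)<\frac12$, and $j=\lfloor1/(2\log(1/\alpha))\rfloor\le K$ gives $\sigma\in[\frac14,\frac12]$. The function $\Psi$ is convex in each variable separately, so its maximum on $[\frac14,\frac12]\times[0,\frac38]$ is attained at a corner. The five values needed are, to four decimals:

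| $(\sigma,a)$ | $(0,\frac38)$ | $(\frac14,0)$ | $(\frac12,0)$ | $(\frac14,\frac38)$ | $(\frac12,\frac38)$ |
|---|---|---|---|---|---|
| $\Psi$ | 0.2457 | 0.2459 | 0.2451 | 0.2410 | 0.2458 |

All are below $\Gamma$. ∎
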